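# Poisson sampling nearly matches adaptive survey designs in minimax risk, unless records are very long

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the design-based estimation of the totals $\sum_{i\le N}f(i,x_i)$, uniformly over a finite class $\mathcal F$, when each of the $N$ units carries an arbitrary record $x_i$ of $b$ bits. The risk is the expected maximal error for the worst population. We prove that any strategy of expected sample size $n\ge1$, adaptive or not, can be replaced by a Poisson design and a suitable estimator. The sample size and the risk grow by a factor of at most $(\log 8Nb)^{O(1)}\exp O(\sqrt{\log 2nb})$, which does not depend on $\mathcal F$. For linear statistics of a bounded study variable, the factors are powers of $\log N$, and a Horvitz–Thompson estimator with modified coefficients suffices. The dependence on $b$ cannot be removed: with exponentially long records, an adaptive strategy can beat every non-adaptive one by a power of $n$. The comparison theorems are existence results, and no efficient algorithm is claimed.

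**Keywords:** survey sampling; empirical processes; Poisson scheme; adaptive sampling; minimax risk; mutual information

## 1 Introduction

This paper concerns the choice of a survey design when many population totals must be estimated from one sample. Bertail, Chautru and Clémençon (2017) studied the Horvitz–Thompson process indexed by a class $\mathcal F$ under Poisson and rejective sampling. They point out that an analyst facing a very large database is free to choose the design, and they suggest tuning the inclusion probabilities to the problem. Such an analyst could also draw clusters, balance the sample, or choose each unit after reading the previous ones. We ask how much is lost by considering Poisson designs only.

The limit theory has since been extended by Boistard et al. (2017), Pasquazzi (2019) and Han and Wellner (2021); see Popov (2026) for a correction to the last paper. This theory describes a given design. Classical optimality results, such as those of Godambe and Joshi (1965), Bickel and Lehmann (1981) and Mathé (1995), deal with a single total. Armstrong (2022) and Chiba and Morikawa (2026) study asymptotic efficiency under a statistical model. When a prior on the population is given, the best design is in general adaptive (Zacks, 1969; Thompson and Seber, 1996).

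The closest work is in numerical analysis. For linear problems on convex symmetric sets, adaptivity improves the worst-case error of deterministic methods by a factor of at most two (Gal and Micchelli, 1980). The randomized case was long open (Novak, 1996). Heinrich (2024) showed that adaptivity can gain a power of $n$ in the estimation of a vector of means, when the population is confined to an $\ell_p$ ball with $p<\infty$. The general bounds on the gain in Krieg et al. (2025), for arbitrary linear measurements, are also powers of $n$. To our knowledge, no subpolynomial bound valid for every class $\mathcal F$ was available in the sampling problem, even for binary records.

The main result, Theorem 4.1, gives such a bound when the records are subject to no joint constraint. Suppose that $N$ and the record length $b$ are at most polynomial in $n$. Then a Poisson design of size $n^{1+o(1)}$ attains, within a factor $n^{o(1)}$, the minimax risk of all adaptive strategies of size $n$. No entropy condition is placed on $\mathcal F$. Theorem 4.2 gives logarithmic factors and a linear estimator for a bounded study variable. Theorem 4.3 shows that some restriction on $b$ is necessary.

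The key step superposes many independent perturbations of the population on the same units, so that an adaptive strategy cannot concentrate on most of them. We combine it with several known ideas:

- direct-sum simulation (see Bar-Yossef et al., 2004);
- information bounds for adaptive observations (see Arias-Castro et al., 2013);
- the pinning argument of Montanari (2008) and Raghavendra and Tan (2012);
- convexified packing (Artstein et al., 2004).

Section 2 sets out the framework. Section 3 derives a stratification and an information inequality from an arbitrary adaptive strategy. The minimax results are stated in Section 4 and discussed in Section 5. The proofs are in the Appendix.

## 2 Background and Preliminaries

The letter $C$ denotes a universal constant, which may change from line to line. Numbered constants are universal and fixed. The cardinality of a set $A$ is $\#A$.

### 2.1 Survey strategies

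Each unit of $\mathcal U_N=\{1,\dots,N\}$ carries an unknown record $x_i$ in a finite set $\mathcal X$, with $\#\mathcal X\ge2$. Put
$$b=\lceil\log_2\#\mathcal X\rceil,\qquad \ell=\log(8Nb).$$
Let $\mathcal F$ be a finite nonempty class of real functions on $\mathcal U_N\times\mathcal X$. Known auxiliary variables enter through the dependence on the label $i$. We equip $\mathbb R^{\mathcal F}$ with the maximum norm $\|\cdot\|$ and write
$$a_i(x)=(f(i,x))_{f\in\mathcal F},\qquad \theta_B(\mathbf x)=\sum_{i\in B}a_i(x_i),\qquad \theta=\theta_{\mathcal U_N}.$$

A *strategy* draws a random seed and then observes distinct units one at a time. The choice of the next unit, the decision to stop and the final estimate $\hat\theta$ may depend on the seed and on the records already seen. The seed and the observed records form the *transcript*. We write $S$ for the set of observed units and $\epsilon_i=\mathbb I\{i\in S\}$. The *size* and the *risk* of the strategy are
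$$\max_{\mathbf x\in\mathcal X^N}\mathbb E\,\#S\qquad\text{and}\qquad\max_{\mathbf x\in\mathcal X^N}\mathbb E\|\hat\theta-\theta(\mathbf x)\|.$$

The strategy is *non-adaptive* if $S$ depends on the seed only. It is *Poisson* if, in addition, the $\epsilon_i$ are independent, with inclusion probabilities $\pi_i$. Taking the infimum of the risk over all, non-adaptive and Poisson strategies of size at most $n$ defines
$$R_{\rm ad}(n)\le R_{\rm non}(n)\le R_{\rm Poi}(n).$$

**Example 2.1 – *Distribution functions of domains.*** Take $\mathcal X\subset\mathbb R^d$ and $f(i,x)=\mathbb I\{i\in A,\ x\le t\}/\#A$, where $t\in\mathcal X$ and $A$ ranges over any family of nonempty, possibly overlapping domains.

**Example 2.2 – *Bounded study variable.*** Let $\mathcal F\subset\mathbb R^N$ and consider the statistics $\langle f,\mathbf y\rangle=\sum_i f_iy_i$, with $\mathbf y\in[-1,1]^N$. Populations with $y_i=\pm1$ fit our framework with $b=1$.

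No bound below involves $\#\mathcal F$. Bounded infinite classes can therefore be handled by passing to an arbitrarily fine finite net.

### 2.2 Some information theory

We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information, in nats. We use the chain rule, data processing, and the following standard facts (Polyanskiy and Wu, 2025).

1. For any kernel $R_H$, we have $I(V;Y\mid H)\le\mathbb E\,D(\mathrm{Law}(Y\mid V,H)\,\|\,R_H)$.
2. If $Z_1,\dots,Z_k$ are independent given $V$, then $I(V;Z_1,\dots,Z_k)\le\sum_jI(V;Z_j)$.
3. (Pinsker) $|P(A)-Q(A)|\le\sqrt{D(P\|Q)/2}$ for every event $A$.
4. (Fano) If $V$ is uniform on $M$ points and can be recovered from $Z$ with probability at least $3/4$, then $\frac34\log M\le I(V;Z)+\log2$.

Suppose that a strategy is run on independent records with laws $Q_i$, or with laws $Q_i'$. By the chain rule, the divergence between the two laws of the transcript is
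$$\mathbb E_Q\sum_{i\in S}D(Q_i\|Q_i').\tag{1}$$
For any law of the population, the chain rule also bounds the information in the transcript by $\mathbb E\,\#S\cdot\log\#\mathcal X$.

We have $D(Q\|P)=\sum_xP(x)\,\phi(Q(x)/P(x))$, where $\phi(r)=r\log r-r+1$. This function satisfies $0\le\phi(r)\le(r-1)^2$ and
$$\begin{gathered}\phi(r)\le1-r\ \text{ on }[0,1],\qquad \phi(r)\ge\frac{(r-1)^2}{2e}\ \text{ on }[0,e],\\ \tfrac12(r-1)\log r\le\phi(r)\le(r-1)\log r\ \text{ on }[1,\infty).\end{gathered}\tag{2}$$
Finally, if $Z$ is $\mathcal G$-measurable, Jensen's inequality gives
$$\mathbb E\|Y-\mathbb E(Y\mid\mathcal G)\|\le2\,\mathbb E\|Y-Z\|.\tag{3}$$

## 3 Stratification and compression

Fix $n\ge1$ and $\delta>R_{\rm ad}(n)$. Choose a reference record $o\in\mathcal X$ and put $\mathcal X_*=\mathcal X\setminus\{o\}$. After subtracting known constants, we may assume that $a_i(o)=0$. For a family $v=(v_i)_{i\in B}$ of signed measures, set
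$$\theta_B(v)=\sum_{i\in B}\sum_{x\in\mathcal X_*}v_i(x)a_i(x),\qquad |v_i|=\sum_{x\in\mathcal X_*}|v_i(x)|.$$

### 3.1 Regular strata

A nonempty set $B$ of units is *$\tau$-easy* if, for every prior on $\mathcal X^B$, some strategy on $B$ estimates $\theta_B$ with average error at most $\delta$ and average sample size at most $\tau\#B$. A set is *$\tau$-regular* if all its nonempty subsets are $\tau$-easy.

**Lemma 3.1 – Stratification.** *Let $s_*=\lceil\log_2N\rceil+2$. There is a partition of $\mathcal U_N$ into possibly empty sets $U_0,U_2,U_3,\dots,U_{s_*}$ such that $\#U_0\le4n$ and, for $s\ge2$, the set $U_s$ is $2^{-s}$-regular with $2^{-s}\#U_s\le2n$.*

The stratum $U_0$ will be observed in full. From now on, $U$ denotes one of the other nonempty strata and $\tau$ denotes its rate $2^{-s}$. Thus $U$ is $\tau$-regular and
$$\frac1{8N}\le\tau\le\frac14,\qquad \tau\#U\le2n.$$

**Lemma 3.2 – Independent records.** *Let $B\subset U$.*

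*i) For every family $v$ of signed measures, $\|\theta_B(v)\|\le8\delta\sum_{i\in B}|v_i|$.*

*ii) If the records $X_i$ are independent with laws $Q_i$, then $\mathbb E\|\theta_B(\mathbf X)-\theta_B(Q)\|\le C\ell\delta$.*

### 3.2 An information inequality on regular strata

Regularity bounds the number of observations but does not say where they fall. The next lemma turns it into the information bound that uniform sampling at rate $\tau$ would satisfy. New random variables are defined on an extension of the probability space.

**Lemma 3.3 – Superposition.** *Let $B\subset U$ be nonempty, let $P_i$ be fixed probability measures on $\mathcal X$, and let $v=(v_i)_{i\in B}$ be a random family of signed measures on $\mathcal X_*$. Suppose that one of the following conditions holds for all $i$ and $x$.*

*a) $|v_i(x)|\le2P_i(x)$. In this case put $\Lambda=1$ and $w_i=\sum_xv_i(x)^2/P_i(x)$, with $0/0=0$.*

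*b) $0\le v_i(x)\le e^{2\Lambda}P_i(x)$ for a constant $\Lambda\ge1$, and $|v_i|\le1$. In this case put $w_i=|v_i|$.*

*Suppose also that $\mathbb Ew_i\le\lambda$ for all $i\in B$, where $0<\lambda\le4$. Then there is a random vector $Z$ with*
$$\mathbb E\|Z-\theta_B(v)\|\le C\ell^2\delta,\qquad I(v;Z)\le C\tau\Lambda\lambda\,\#B.$$

Splitting a general perturbation into pieces of these two types gives the main tool of the paper.

**Proposition 3.1 – Compression.** *Let $Q=(Q_i)_{i\in U}$ be any random family of probability measures on $\mathcal X$, and put $P_i=\mathbb EQ_i$. There is a random vector $Z$ with*
$$\mathbb E\|Z-\theta_U(Q)\|\le C_1\ell^4\delta,\qquad I(Q;Z)\le C_1\tau\sum_{i\in U}\mathbb E\,D(Q_i\|P_i).$$

## 4 Minimax results

### 4.1 Arbitrary classes

Proposition 3.1 lets us trade information about the population for Poisson observations. We start from an accurate estimate that uses unobserved records. Each fresh Poisson sample reduces the amount of unobserved information required, until the estimate can be simulated from the sample alone.

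**Theorem 4.1 – Poisson against adaptive sampling.** *In the framework of Section 2.1, let $n\ge1$, let $\delta>R_{\rm ad}(n)$, and let $L\ge1$ be an integer. There is a Poisson strategy with*
$$\text{size}\le C\,L\,\ell^2\,(nb)^{1/L}\,n,\qquad\text{risk}\le C\,2^L\,\ell^5\,\delta.$$
*Its inclusion probabilities take at most $\lceil\log_2N\rceil+2$ distinct values.*

Taking $L=\lceil\sqrt{\log2nb}\,\rceil$ and letting $\delta$ decrease to $R_{\rm ad}(n)$ gives the following.

**Corollary 4.1 – Comparison of minimax risks.** *For $n\ge1$ and $\kappa=C\ell^5\exp(2\sqrt{\log2nb}\,)$,*
$$R_{\rm ad}(\kappa n)\le R_{\rm Poi}(\kappa n)\le\kappa\,R_{\rm ad}(n).$$
*If $b\le n^{O(1)}$ and $\log N\le n^{o(1)}$, then $\kappa=n^{o(1)}$, uniformly in $\mathcal F$.*

### 4.2 The case of a bounded study variable

The estimator in Theorem 4.1 is not linear in general. In Example 2.2 it can be taken linear, and the exponential factor disappears.

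**Theorem 4.2 – Horvitz–Thompson estimators.** *Let $\mathcal F\subset\mathbb R^N$ be finite and let $n\ge1$. Let $\delta>R_{\rm ad}(n)$, where $R_{\rm ad}$ refers to the statistics $\langle f,\mathbf y\rangle$ with $\mathbf y\in\{-1,1\}^N$. There are inclusion probabilities $\pi_i>0$ with $\sum_i\pi_i\le Cn\log(8N)$, and deterministic vectors $g^f\in\mathbb R^N$, such that under Poisson sampling*
$$\sup_{\mathbf y\in[-1,1]^N}\mathbb E\max_{f\in\mathcal F}\Big|\sum_{i=1}^N\frac{\epsilon_i}{\pi_i}\,g_i^f\,y_i-\langle f,\mathbf y\rangle\Big|\le C\log^6(8N)\,\delta.$$

**Remark 4.1 – *On the modified coefficients.*** One cannot require $g^f=f$. Let $\mathcal F$ consist of the coordinate vectors, so that the estimate $0$ has risk $1$. If $\sum_i\pi_i\le n$, the $q=\lfloor N/(2n)\rfloor$ smallest probabilities sum to at most $1/2$. Each of the corresponding units is the only one of them selected with probability at least $\pi_i/2$. At $\mathbf y=(1,\dots,1)$, the unmodified estimator therefore has expected error at least $q/4$.

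### 4.3 The case of very long records

The next construction uses the secret sharing scheme of Ito, Saito and Nishizeki (1987).

**Theorem 4.3 – Separation.** *Let $d\ge2$ and $m\ge1$ be integers, and let $N=32m^2d$. There are a finite set $\mathcal X$ with $\log b\le Cm\log N$ and a finite class $\mathcal F$ of indicator functions such that*
$$R_{\rm ad}(d^4)\le\frac{2N}{d},\qquad R_{\rm non}(m)\ge\frac N8.$$

With $n=d^4$ and $m=n^2$, the population size is polynomial in $n$, and yet $R_{\rm non}(n^2)\ge\frac1{16}n^{1/4}R_{\rm ad}(n)$. Corollary 4.1 would therefore be false without the dependence on $b$, even with all non-adaptive designs allowed.

## 5 Discussion

When $N$ and $b$ are at most polynomial in $n$, choosing first order inclusion probabilities and an estimator is enough to reach the minimax performance of all survey strategies, up to factors $n^{o(1)}$ in size and risk. This supports the use of tuned Poisson designs proposed by Bertail et al. (2017). The estimator, however, may have to be biased.

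The results concern the worst population. Adaptivity may still help greatly on a particular population, under a given prior, or under a joint constraint on the records, as in Heinrich (2024). The proofs do not give an efficient way of finding the strata, and the logarithmic exponents have not been optimized. We do not know whether the factor $\exp(2\sqrt{\log 2nb})$ is needed. It arises because (3) doubles the error at each round of the proof of Theorem 4.1.

## Appendix: Technical details

### A.1 Proof of Lemma 3.1

Fix a strategy $\mathcal A$ of size at most $n$ and risk at most $\delta$. For $2\le s\le s_*$, choose a maximal family of disjoint nonempty sets $B_1,B_2,\dots$ that are not $2^{-s}$-easy. Let $T_s$ be their union. By maximality, the complement of $T_s$ is $2^{-s}$-regular.

Let $\mu_j$ be a prior showing that $B_j$ is not easy. Draw the blocks independently from these priors, give the remaining units the record $o$, and run $\mathcal A$. For each $j$ this defines a strategy on $B_j$: treat the records outside $B_j$ as part of the seed, and subtract their contribution from the estimate. Its average error is at most $\delta$, so $\mathbb E\,\#(S\cap B_j)>2^{-s}\#B_j$. Summing over $j$ gives $2^{-s}\#T_s\le n$.

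Put $U_0=T_2$, and put $U_s=T_{s+1}\setminus(T_2\cup\dots\cup T_s)$ for $2\le s<s_*$. Let $U_{s_*}$ be the complement of $T_2\cup\dots\cup T_{s_*}$. The claims follow, using $2^{-s_*}N\le1/4$ for the last stratum. ∎

### A.2 Proof of Lemma 3.2

Let $B$ be nonempty, and take the strategy provided by its easiness for the prior $\bigotimes_iQ_i$. Put $\xi_i=a_i(X_i)-\mathbb Ea_i(X_i)$ and $q_i=\mathbb P(i\in S)$. Given the transcript, the unobserved records are independent with their original laws. If $(\xi_i')$ is a copy of $(\xi_i)$ independent of $S$, Jensen's inequality and (3) give
$$\mathbb E\Big\|\sum_{i\in B}(1-q_i)\xi_i'\Big\|\le\mathbb E\Big\|\sum_{i\in B\setminus S}\xi_i'\Big\|=\mathbb E\Big\|\sum_{i\in B\setminus S}\xi_i\Big\|\le2\delta.$$

For independent centered vectors $Y_i$ and coefficients $\alpha_i\in[0,1]$, we have $\mathbb E\|\sum\alpha_iY_i\|\le\mathbb E\|\sum Y_i\|$. Indeed, the left side is convex in $\alpha$, and Jensen's inequality applies at the vertices of the cube. Let $B'=\{i\in B:q_i>1/2\}$. Taking $\alpha_i=1/(2(1-q_i))$ on $B\setminus B'$ and $\alpha_i=0$ on $B'$ yields
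$$\mathbb E\Big\|\sum_{i\in B\setminus B'}\xi_i\Big\|\le4\delta.\tag{4}$$
Since $\sum_iq_i\le\#B/4$, we have $\#B'<\#B/2$. Repeating the argument on $B'$, and so on, exhausts $B$ in at most $1+\log_2N$ steps. This proves ii).

For $B=\{i\}$ the set $B'$ is empty. With $Q_i$ uniform on $\{o,x\}$, inequality (4) gives $\|a_i(x)\|\le8\delta$, and i) follows. ∎

### A.3 Proof of Lemma 3.3

**Construction.** Let $M=\lfloor4/\lambda\rfloor$, so that $2\le M\lambda\le4$. Let $v^1,\dots,v^M$ be independent copies of $v$, with corresponding variables $w_i^j$. Let $\sigma_1,\dots,\sigma_M$ be independent uniform signs in case a), and set $\sigma_j=1$ in case b). Put
$$V_i=\sum_{j=1}^M\sigma_jv_i^j,\qquad V_i^{-j}=V_i-\sigma_jv_i^j,\qquad W_i=\sum_{j=1}^Mw_i^j.$$
Let $t=C_0\ell\ge1$, with $C_0$ chosen below. We define a measure $\beta_i$ on $\mathcal X_*$ and a truncation map $\Gamma_i$.

- In case a), let $h_i(x)=P_i(x)+(M\,\mathbb Ev_i(x)^2)^{1/2}$. By Cauchy–Schwarz, $|h_i|\le1+\sqrt{M\lambda}\le3$. Put $\beta_i=h_i/8$, and let $\Gamma_i(u)(x)$ be the point of $[-th_i(x),th_i(x)]$ nearest to $u(x)$.
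- In case b), put $\beta_i=P_i/4$ and $\Gamma_i(u)=u\min(1,t/|u|)$.

On $\mathcal X_*$, set
$$Q_i^*=\beta_i+\frac{\Gamma_i(V_i)}{24t},\qquad Q_i^j=\beta_i+\frac{\Gamma_i(V_i^{-j})}{24t}.$$
In case a) these measures lie between $h_i/12$ and $h_i/6$. In both cases they dominate $P_i/12$ on $\mathcal X_*$ and have mass at most $1/2$. We make them probability measures by placing the remaining mass, which is at least $1/2$, on $o$.

**Truncation error.** The variables $w_i^j$ lie in $[0,4]$, and $\mathbb EW_i\le4$. Hence $\mathbb Ee^{W_i/4}\le e^{e-1}$ and $\mathbb E(W_i-t)_+\le Ce^{-t/4}$. In case b), we have $|V_i-\Gamma_i(V_i)|=(W_i-t)_+$.

In case a), fix $x$ with $h_i(x)>0$. The variables $\sigma_jv_i^j(x)/(2h_i(x))$ are independent, symmetric and bounded by $1$, and their variances sum to at most $1/4$. Since $\cosh z\le1+z^2$ on $[-1,1]$,
$$\mathbb E\exp\big(\pm V_i(x)/(2h_i(x))\big)\le e^{1/4}.$$
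It follows that $\mathbb E(|V_i(x)|-th_i(x))_+\le Ch_i(x)e^{-t/2}$, which we sum over $x$.

The same bounds hold for $V_i^{-j}$. We can therefore choose $C_0$ so that
$$\max\Big\{\mathbb E(W_i-t)_+,\ \mathbb E|V_i-\Gamma_i(V_i)|,\ \mathbb E|V_i^{-j}-\Gamma_i(V_i^{-j})|\Big\}\le\frac1{8N}.\tag{5}$$
Lemma 3.2 i) then gives
$$\mathbb E\big\|24t\,(\theta_B(Q^*)-\theta_B(Q^j))-\sigma_j\theta_B(v^j)\big\|\le2\delta.\tag{6}$$

**Divergences.** We claim that, surely,
$$D(Q_i^*\|Q_i^j)\le3\Lambda w_i^j/t.\tag{7}$$

In case a), the two measures differ by at most $|v_i^j(x)|/(24t)$ at $x\ne o$. At $o$ they differ by at most $|v_i^j|/(24t)\le(w_i^j)^{1/2}/(24t)$. Using $\phi(r)\le(r-1)^2$, we bound the divergence by $14w_i^j/(24t)^2$.

In case b), the map $\Gamma_i$ is the radial projection onto a ball, so it is 2-Lipschitz for $|\cdot|$. Thus $\sum_{x\in\mathcal X}|Q_i^*(x)-Q_i^j(x)|\le w_i^j/t$. All the measures involved are nonnegative, so $\Gamma_i(V_i)\le\Gamma_i(V_i^{-j})+v_i^j$. The ratio $Q_i^*/Q_i^j$ is therefore at most $1+e^{2\Lambda}\le e^{3\Lambda}$ on $\mathcal X_*$, and at most $2$ at $o$. By (2), $\phi(r)\le3\Lambda|r-1|$ for $r\le e^{3\Lambda}$, and (7) follows.

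**The vector $Z$.** Given the copies and the signs, draw independent records with laws $Q_i^*$. This defines a prior on $\mathcal X^B$. By the easiness of $B$ and Lemma 3.2 ii), some strategy satisfies
$$\mathbb E\,\#S\le\tau\#B,\qquad\mathbb E\|\hat\theta-\theta_B(Q^*)\|\le C\ell\delta.$$
Put $Z_j=24t\sigma_j(\hat\theta-\theta_B(Q^j))$. By (6), $\mathbb E\|Z_j-\theta_B(v^j)\|\le C\ell^2\delta$ for every $j$.

Let $Y$ be the transcript, and let $H_j$ consist of all the signs and all the copies except $v^j$. Then $H_j$ is independent of $v^j$ and determines $Q^j$. Moreover, $Z_j$ is a function of $(H_j,Y)$. Fact 1 and formula (1) give
$$I(v^j;Z_j)\le I(v^j;Y\mid H_j)\le\mathbb E\sum_{i\in S}D(Q_i^*\|Q_i^j).$$
The expectation is under the same joint law for every $j$. Summing, and using (7), (5) and $\tau\ge1/(8N)$, we obtain
$$\sum_{j=1}^MI(v^j;Z_j)\le\frac{3\Lambda}t\,\mathbb E\sum_{i\in S}W_i\le\frac{3\Lambda}t\Big(t\tau\#B+\frac{\#B}{8N}\Big)\le6\Lambda\tau\#B.$$
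Some $j$ thus satisfies $I(v^j;Z_j)\le6\Lambda\tau\#B/M\le3\Lambda\lambda\tau\#B$. Give $(v,Z)$ the law of $(v^j,Z_j)$. ∎

### A.4 Proof of Proposition 3.1

Let $r=Q_i(x)/P_i(x)$, with $r=1$ if $P_i(x)=0$. Let $\Lambda_*$ be the least of $1,2,4,\dots$ with $e^{2\Lambda_*}\ge N\#\mathcal X$. Split the restriction of $Q_i-P_i$ to $\mathcal X_*$ into the following parts:

- the level where $r\le e$, which is of type a);
- for $\Lambda=1,2,4,\dots,\Lambda_*$, the level where $e^\Lambda<r\le e^{2\Lambda}$, which is of type b);
- the remainder, where $r>e^{2\Lambda_*}$.

There are at most $C\ell$ levels. On the remainder we have $P_i(x)<1/(N\#\mathcal X)$, so its expected mass at each unit is at most $1/N$. By Lemma 3.2 i), discarding it costs at most $8\delta$ in expected error.

The levels have disjoint supports. The lower bounds in (2) therefore give, for each $i$,
$$\sum_{\text{levels}}\Lambda\,\mathbb Ew_i\le2e\,\mathbb E\,D(Q_i\|P_i).\tag{8}$$

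Within a level, discard the units with $\mathbb Ew_i\le N^{-2}$. They satisfy $\mathbb E|v_i|\le1/N$, by Cauchy–Schwarz in case a), so this costs at most $8\delta$ per level. Divide the other units into at most $C\ell$ blocks $B$ according to $\lambda/2<\mathbb Ew_i\le\lambda$, with $\lambda\in\{4,2,1,\frac12,\dots\}$.

Apply Lemma 3.3 to each of these pieces, of which there are at most $C\ell^2$. Generate the resulting vectors independently given $Q$, and let $Z$ be their sum plus $\theta_U(P)$. The expected error is at most $C\ell^4\delta$. Since $\lambda\#B\le2\sum_{i\in B}\mathbb Ew_i$, Fact 2 and (8) give the information bound. ∎

### A.5 Proof of Theorem 4.1

We first work on one stratum $U$. A *sample of intensity $u$* includes each unit of $U$ independently with probability $1-e^{-u}$. From such a sample one can simulate independent samples whose intensities sum to at most $u$. To do so, attach a rate-one Poisson process on $[0,u]$ to each selected unit, conditioned to be nonempty, and use disjoint subintervals. Put
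$$h=C_1\tau(400nb)^{1/L}.$$

**Step 1: reducing the information under a prior.** Let $\mathbf X$ have an arbitrary law on $\mathcal X^U$, and write $\Theta=\theta_U(\mathbf X)$. We construct data $\mathcal D_k$ and random vectors $Z_k$, for $0\le k\le L$. The data $\mathcal D_k$ consist of $k$ independent samples, of deterministic intensities at most $h$, with their records. Write
$$\Delta_k=\mathbb E\|Z_k-\Theta\|,\qquad I_k=I(\mathbf X;Z_k\mid\mathcal D_k).$$
Let $Z_0$ be the estimate provided by the easiness of $U$, and let $\mathcal D_0$ be empty. Then $\Delta_0\le\delta$ and $I_0\le\tau\#U\log\#\mathcal X\le2nb$.

Given stage $k$, let $S_u$ be a fresh sample of intensity $u$, and put
$$\psi(u)=\sum_{A\subset U}\mathbb P(S_u=A)\,I(Z_k;\mathbf X_A\mid\mathcal D_k).$$
As $u$ increases, each missing unit enters the sample at rate one. By the chain rule,
$$\psi'(u)=\sum_{i\in U}I(Z_k;X_i\mid\mathcal D_k,S_u,\mathbf X_{S_u}).$$
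Since $\psi(0)=0$ and $\psi(h)\le I_k$, there is $u\in[0,h]$ with $\psi'(u)\le I_k/h$. Define $\mathcal D_{k+1}=(\mathcal D_k,S_u,\mathbf X_{S_u})$ for this $u$.

Let $Q_i$ be the conditional law of $X_i$ given $(Z_k,\mathcal D_{k+1})$. Then
$$\theta_U(Q)=\mathbb E(\Theta\mid Z_k,\mathcal D_{k+1}),\qquad\sum_{i\in U}\mathbb E\,D\big(Q_i\,\|\,\mathbb E(Q_i\mid\mathcal D_{k+1})\big)=\psi'(u).$$
Apply Proposition 3.1 conditionally on each of the finitely many values of $\mathcal D_{k+1}$. Generate the resulting vector $Z_{k+1}$ from $(Q,\mathcal D_{k+1})$ with fresh randomness. Data processing and (3) yield
$$I_{k+1}\le\frac{C_1\tau}h\,I_k,\qquad\Delta_{k+1}\le2\Delta_k+C_1\ell^4\delta.$$
After $L$ rounds, we have $I_L\le1/200$ and $\Delta_L\le\Delta:=2^L(1+C_1\ell^4)\delta$.

**Step 2: an estimator under the prior.** Draw $\tilde Z$ from the conditional law of $Z_L$ given $\mathcal D_L$, with fresh randomness. This estimator can be computed from a sample of intensity $Lh$. The divergence of the law of $(\mathbf X,\mathcal D_L,Z_L)$ from that of $(\mathbf X,\mathcal D_L,\tilde Z)$ is $I_L$. The inequalities of Markov and Pinsker give
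$$\mathbb P(\|\tilde Z-\Theta\|>5\Delta)\le\tfrac15+\tfrac1{20}=\tfrac14.$$

**Step 3: all populations.** Neither $Lh$ nor $\Delta$ depends on the prior. To each randomized estimator based on a sample of intensity $Lh$, associate the vector
$$\big(\mathbb P_{\mathbf x}(\|\hat\theta-\theta_U(\mathbf x)\|>5\Delta)\big)_{\mathbf x\in\mathcal X^U}.$$
These vectors form a convex subset of a finite-dimensional space. Suppose that none had all its coordinates at most $1/3$. A separating hyperplane would then give a prior under which every estimator fails with probability at least $1/3$, contradicting Step 2. So one estimator fails with probability at most $1/3$ for every $\mathbf x$.

Repeat this estimator on $q$ independent samples, with $q$ odd, and take the coordinatewise median. By Hoeffding's inequality, some $q\le C\ell$ makes the error at most $5\Delta$ with probability at least $1-1/N$. Project each coordinate onto $[-8N\delta,8N\delta]$, which contains the true value by Lemma 3.2 i). The risk on $U$ is then at most $5\Delta+16\delta\le C2^L\ell^4\delta$. The procedure needs one sample of intensity $qLh$, whose expected size is at most
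$$qLh\,\#U\le CL\ell(nb)^{1/L}n.$$

Finally, observe $U_0$ in full, sample the other strata independently, and add the estimates. There are $s_*\le C\ell$ strata, which gives the stated bounds. ∎

### A.6 Proof of Theorem 4.2

Here $\mathcal X=\{-1,1\}$ and $\ell=\log(8N)$. On $U_0$, take $\pi_i=1$ and $g_i^f=f_i$. On any other stratum $U$, take $\pi_i=\tau$. Lemma 3.1 gives $\sum_i\pi_i\le C\ell n$. It remains to obtain risk $C\ell^5\delta$ on each $U$, and we restrict all vectors to $U$. For $k\ge1$, put
$$K_k=\Big\{v\in[-1,1]^U:\tau\sum_iv_i^2\le k\Big\},\qquad\|g\|_{(k)}=\max_{v\in K_k}\langle g,v\rangle,\qquad\|v\|_{\mathcal F}=\max_{f\in\mathcal F}|\langle f,v\rangle|.$$
Let $\rho=8C_1\ell^4\delta$.

**Step 1: packing.** Consider $M$ points of $K_k$ at mutual $\|\cdot\|_{\mathcal F}$-distance greater than $\rho$, and let $v$ be uniform on them. Let $Q_i$ be the law on $\{-1,1\}$ with mean $v_i$. Its divergence from the uniform law is at most $v_i^2$, so $\mathbb E\,D(Q_i\|\mathbb EQ_i)\le\mathbb Ev_i^2$ by Fact 1.

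Up to a known constant, $\theta_U(Q)=(\langle f,v\rangle)_f$. Proposition 3.1 approximates this vector with expected error at most $\rho/8$ and information at most $C_1k$. By Markov's inequality, choosing the nearest point recovers $v$ with probability at least $3/4$. Fano's inequality gives
$$M\le e^{C_2k}.\tag{9}$$
Applying (9) to equally spaced points of a segment $[0,v]$ shows that
$$\|v\|_{\mathcal F}\le\rho e^{C_2k}\quad\text{for all }v\in K_k.\tag{10}$$

**Step 2: convex covering.** Choose any $f^1\in\mathcal F$. For as long as possible, choose $f^j\in\mathcal F$ at $\|\cdot\|_{(k)}$-distance greater than $2\rho$ from $\mathrm{conv}(f^1,\dots,f^{j-1})$. Let $\mathcal F_k$ be the resulting set. For $j\ge2$, separation gives $v^j\in K_k$ with
$$\langle f^j-f^l,v^j\rangle>2\rho\quad\text{for all }l<j.$$

By (10), the numbers $\langle f^j,v^j\rangle$ fall into at most $2e^{C_2k}+1$ intervals of length $\rho$. If $2\le l<j$ correspond to the same interval, then
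$$\langle f^l,v^l-v^j\rangle=\langle f^l,v^l\rangle-\langle f^j,v^j\rangle+\langle f^j-f^l,v^j\rangle>\rho.$$
By (9), each interval accounts for at most $e^{C_2k}$ indices. Hence $\#\mathcal F_k\le e^{Ck}$, and every $f\in\mathcal F$ is within $2\rho$ of $\mathrm{conv}\,\mathcal F_k$ for $\|\cdot\|_{(k)}$.

**Step 3: chaining.** Let $J\ge0$ be the least integer with $2^J\ge\tau\#U$. Then $J\le C\ell$, and $\|\cdot\|_{(2^J)}$ is the $\ell_1$ norm. For $1\le j\le J$ and $f\in\mathcal F_{2^j}$, choose $p_j(f)\in\mathrm{conv}\,\mathcal F_{2^{j-1}}$ with $\|f-p_j(f)\|_{(2^{j-1})}\le2\rho$. Put
$$G_0=\mathcal F_1,\qquad G_j=\{f-p_j(f):f\in\mathcal F_{2^j}\}.$$
By $K_{2k}\subset2K_k$ and (10), every $g\in G_j$ satisfies $\|g\|_{(2^j)}\le\omega:=(4+e^{C_2})\rho$. Moreover, $\mathrm{conv}\,\mathcal F_{2^j}\subset\mathrm{conv}\,G_j+\mathrm{conv}\,\mathcal F_{2^{j-1}}$. Each $f\in\mathcal F$ can thus be written
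$$f=e^f+\sum_{j=0}^J\sum_{g\in G_j}\alpha_{j,g}^f\,g,\tag{11}$$
where $\sum_i|e_i^f|\le2\rho$ and each $\alpha_{j,\cdot}^f$ is a probability vector.

**Step 4: truncation.** Let $k=2^j$ and $g\in G_j$. Define $\tilde g_i=g_i\,\mathbb I\{|g_i|\le2\omega\tau/k\}$. Fewer than $\lfloor k/\tau\rfloor$ coordinates are removed. Otherwise, the sign vector of $g$ on that many removed coordinates would lie in $K_k$ and have inner product with $g$ greater than $\omega$. The sign vector on all removed coordinates therefore lies in $K_k$, so
$$\sum_i|g_i-\tilde g_i|\le\omega.$$
The vector $\tilde g/\max\{2\omega\tau/k,\ (\tau\sum_i\tilde g_i^2/k)^{1/2}\}$ also lies in $K_k$. Pairing it with $g$ gives $\sum_i\tilde g_i^2\le2\omega^2\tau/k$.

For any $\mathbf y\in[-1,1]^U$, the sum $\sum_i(\epsilon_i/\tau-1)\tilde g_iy_i$ has independent centered terms bounded by $2\omega/k$, and variance at most $2\omega^2/k$. Bernstein's maximal inequality (van der Vaart and Wellner, 1996, Lemmas 2.2.9 and 2.2.10) gives
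$$\mathbb E\max_{g\in G_j}\Big|\sum_i\Big(\frac{\epsilon_i}\tau-1\Big)\tilde g_iy_i\Big|\le C\omega\bigg(\sqrt{\frac{\log(2\#G_j)}k}+\frac{\log(2\#G_j)}k\bigg)\le C\omega.$$
On $U$, set $g^f=\sum_j\sum_{g\in G_j}\alpha_{j,g}^f\,\tilde g$, with each $g$ truncated at its own level $j$. By (11), the risk on $U$ is at most $2\rho+C(J+1)\omega\le C\ell^5\delta$. ∎

### A.7 Proof of Theorem 4.3

**The class.** Let $\Pi$ be a partition of $\mathcal U_N$ into groups of size $d$. Let $\mathcal T(\Pi)$ be the family of sets of at most $4m$ units that meet each group at most once. For $c=(\Pi,z)$ with $z\in\{0,1\}^{\mathcal T(\Pi)}$, define the record
$$x_i(c)=\big(i,\ \Pi,\ (z_T)_{T\in\mathcal T(\Pi),\,i\notin T}\big).$$
Let $\mathcal X$ be the set of all these records. Then $\#\mathcal X\le N^{N+1}2^{(N+1)^{4m}}$, so $\log b\le Cm\log N$. Let $\mathcal F$ consist of the functions $f_c(i,x)=\mathbb I\{x=x_i(c)\}$.

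If $i\ne j$ belong to the same group of $\Pi$, no set in $\mathcal T(\Pi)$ contains both. The two records $x_i(c)$ and $x_j(c)$ then determine $c$.

**An adaptive strategy.** Fix any $\mathbf x\in\mathcal X^N$. The total of $f_c$ is $\#A_c$, where $A_c=\{i:x_i=x_i(c)\}$. Draw a uniform unit $i$, read the partition in its record, and observe the group of $i$ in that partition. Put $Y_c=1$ if $A_c$ contains $i$ and another unit of this group, and $Y_c=0$ otherwise.

By the determination property, $\sum_cY_c\le d-1$. If $i\in A_c$, the partition read is that of $c$. Each group of that partition contains at most one unit of $A_c$ that is alone in it, so
$$0\le\#A_c-N\,\mathbb EY_c\le N/d.$$
Let $\bar Y_c$ be the average over $d^3$ independent rounds, reusing records already seen. At most $d^4$ units are observed, and
$$\mathbb E\max_c|\bar Y_c-\mathbb EY_c|\le\Big(d^{-3}\sum_c\mathbb EY_c\Big)^{1/2}\le\frac1d.$$
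The estimator $(N\bar Y_c)_c$ thus has risk at most $2N/d$.

**Non-adaptive strategies.** Choose $\Pi$ uniformly, then $z$ uniformly, and use the population $\mathbf x(c)$. Let $S$ be independent of $c$, with $\mathbb E\,\#S\le m$. Then $\#S\le4m$ with probability at least $3/4$. Given such an $S$, two of its units share a group with probability at most $8m^2d/N=1/4$. Hence $S\in\mathcal T(\Pi)$ with probability at least $9/16$.

On this event, pair $c$ with the equally likely $c'$ obtained by changing the bit $z_S$. The two populations agree on $S$ and differ at every other unit. They give the same data, while their totals of $f_c$ differ by $N-\#S\ge N/2$. The average error over the pair is at least $N/4$. The risk is therefore at least $9N/64\ge N/8$. ∎
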